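\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem*{defi}{Definition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\oex}{o_{\mathrm{e}}}
\DeclareMathOperator{\tr}{tr}

\def\leq{\leqslant}
\def\geq{\geqslant}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Exact moderate deviations in nearly unstable processes]{The exact domain of moderate deviations for the empirical covariance of nearly unstable processes with arbitrary roots}
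\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the empirical covariance of a stationary autoregressive process of any order whose companion matrix $A_n$ has a spectral radius $\rho(A_n)<1$ tending to $1$. Assuming only that the noise has a finite variance, we give explicit necessary and sufficient conditions for its moderate deviation principle. The eigenvalues may be complex or multiple and may approach the unit circle at different rates, yet the conditions involve them only through $\rho(A_n)$. For a sub-Gaussian noise, the principle holds with speed $b_n^2$ if and only if $b_n^2=o(n(1-\rho(A_n)))$, whereas a theorem of Pro\"ia requires $b_n^2=o(n(1-\rho(A_n))^{3+2\eta})$ and distinct limiting eigenvalues. We also compute the exact range for Weibull and polynomial tails, identify the renormalization at a multiple unit root, and obtain moderate deviations for the OLS estimator without penalization.
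\end{abstract}

\maketitle

\section{Introduction and Assumptions}

The asymptotic theory of an autoregression changes abruptly when a characteristic root reaches the unit circle, see Chan and Wei \cite{CW}. One way to describe the transition is to let the roots depend on the sample size $n$ and lie at a distance $\delta_n\to0$ from the circle. For the first-order process, Giraitis and Phillips \cite{GP} and Phillips and Magdalinos \cite{PM} showed that the least squares estimator remains asymptotically Gaussian as long as $n\delta_n\to+\infty$. Badreau and Pro\"ia \cite{BP} extended this to higher orders, with simple limiting roots at $\pm1$.

It is natural to ask how far into the tails the Gaussian behavior persists. For sums of i.i.d.\ variables, the scales $(b_n)$ at which a moderate deviation principle (MDP) holds were characterized by Ledoux \cite{L} and by Eichelsbacher and L\"owe \cite{EL}. For stable processes with fixed coefficients, sufficient conditions are given by Worms \cite{W}, Mas and Menneteau \cite{MM} and Djellout \textit{et al.}\ \cite{DGW}, among others. Near the unit root, Miao, Wang and Yang \cite{MWY} proved an MDP for the empirical covariance of the first-order process when $b_n^2=o(n\delta_n^4)$. Jiang, Yang and Yu \cite{JYY} treated estimators in a model with two nearly unit roots, under conditions that include $b_n^2=o(n\delta_n^5)$. The closest work, and the strongest result on the empirical covariance that we know of, is Thm.~2.1 of Pro\"ia \cite{P}. It covers any order when $b_n^2=o(n\delta_n^{3+2\eta})$ for some $\eta>0$, provided that the companion matrix has a limit with distinct non-zero eigenvalues. Multiple unit roots are left open there, with the conjecture that they call for a higher power of $\delta_n$ in the renormalization. These three papers assume the Gaussian integrability of the noise.

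We remove the restrictions of \cite{P} on the eigenvalues, and we replace those on the noise and on the scale by conditions that are necessary as well as sufficient. Besides the isolated large values of the noise that govern the i.i.d.\ theory, a second obstruction appears: many smaller values can add up within the memory of the process. The proof of sufficiency uses no diagonalization. After standardization the companion matrix is a contraction, and the excursions of the process can be controlled in an adapted norm, uniformly over all configurations of the roots. The proof of necessity inserts large values in the noise at times that are in phase with a peak of the spectral density. We borrow the Lyapunov-type decomposition of the covariance from \cite{MWY,P}, the use of exponential martingales from Puhalskii \cite{Pu} and a stopping argument from Hoffmann-J{\o}rgensen \cite{HJ}. Our bound on the powers of a contraction is closely related to the resolvent estimates of Davies and Simon \cite{DS}.

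Fix $p\geq1$. For each $n$, let $(X_{n,k})_{k\in\dZ}$ be the stationary causal solution of
\[
X_{n,k}=\sum_{i=1}^p\theta_{n,i}\,X_{n,k-i}+\veps_k .
\]
With $\Phi_{n,k}=(X_{n,k},\dots,X_{n,k-p+1})^\top$ and $e_1=(1,0,\dots,0)^\top$, this reads
\[
\Phi_{n,k}=A_n\Phi_{n,k-1}+e_1\veps_k,\qquad
A_n=\begin{pmatrix}\theta_{n,1}\ \cdots\ \theta_{n,p-1}&\theta_{n,p}\\ I_{p-1}&0\end{pmatrix}.
\]
If $\sigma^2$ is the variance of the noise, the covariance and its empirical version are
\[
\Gamma_n=\sigma^2\sum_{\ell\geq0}A_n^\ell e_1e_1^\top(A_n^\top)^\ell
\qquad\text{and}\qquad
\wh\Gamma_n=\frac1n\sum_{k=1}^n\Phi_{n,k}\Phi_{n,k}^\top .
\]
The vectors $e_1,A_ne_1,\dots,A_n^{p-1}e_1$ form a basis, so $\Gamma_n$ is positive definite. Given a scale $(b_n)$, we set
\[
\delta_n=1-\rho(A_n),\qquad q_n=\frac{b_n}{\sqrt{n\delta_n}},\qquad t_n=q_n\delta_n,\qquad a_n=\sqrt{nq_n},
\]
and, for $y\geq0$,
\[
F(y)=\dP(|\veps_1|>\sigma y),\qquad \phi_n(y)=\min(q_ny^2,\ t_na_ny).
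\]

\begin{rem}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The space $\dS_p$ of real symmetric $p\times p$ matrices carries the inner product $\langle\Lambda,x\rangle=\tr(\Lambda x)$. We write $\dE[Z;B]$ for $\dE[Z\ind_B]$.
\end{rem}

\subsection{Hypotheses}

The first two hypotheses are in force throughout the paper.
\begin{enumerate}[label=(H$_\arabic*$)]
\item\label{H1} \textit{Noise}. The $\veps_k$ are i.i.d., with mean zero and variance $0<\sigma^2<+\infty$.
\item\label{H2} \textit{Asymptotic regime}. We have $\rho(A_n)<1$, $\rho(A_n)\to1$ and $b_n\to+\infty$.
\end{enumerate}
The next four, taken together, will be shown to be equivalent to the MDP.
\begin{enumerate}[label=(H$_\arabic*$),start=3]
\item\label{H3} \textit{Scale}. We have $q_n\to0$, that is, $b_n^2=o(n\delta_n)$.
\item\label{H4} \textit{Clustered values}. For every $K>0$ and all sufficiently large $n$,
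\[
q_n\,y^2F(y)\leq\de^{-K\phi_n(y)}\qquad\text{for all }0<y\leq a_n .
\]
\item\label{H5} \textit{Isolated values}. For every $K>0$ and all sufficiently large $n$,
\[
nF(y)\leq b_n^2\,\de^{-Kt_ny^2}\qquad\text{for all }a_n/b_n\leq y\leq a_n .
\]
\item\label{H6} \textit{Truncated fourth moment}. We have $\delta_n\,\dE[\veps_1^2\min(\veps_1^2,1/t_n)]\to0$.
\end{enumerate}

\subsection{Comments on the hypotheses}

The matrices $A_n$ need not converge or be diagonalizable, and no monotonicity is required of $(b_n)$ or $(\delta_n)$. The memory of the process has length of order $1/\delta_n$, so \ref{H3} says that the speed is small compared with the effective sample size $n\delta_n$. A single value of the noise of order $a_n$ produces a deviation of the size under study, and \ref{H5} is the counterpart of Ledoux's condition. About $a_n/y$ values of order $y$ have the same effect if they fall in phase within one memory length, which is the origin of \ref{H4}. Finally, \ref{H6} is automatic when $\dE[\veps_1^4]<+\infty$. We will see that \ref{H3} implies \ref{H4}--\ref{H6} under the Gaussian integrability condition
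\begin{equation}\label{GI}
\dE\big[\de^{c\,\veps_1^2}\big]<+\infty\quad\text{for some }c>0 .
\end{equation}

The rate function is built from the quadratic forms
\[
V_n(\Lambda)=4\delta_n\sum_{h\geq1}\big(\tr(\Lambda T_n^h)\big)^2,\qquad \Lambda\in\dS_p,\qquad\text{where }T_n=\Gamma_n^{-1/2}A_n\Gamma_n^{1/2}.
\]
By Lemma \ref{LemPow}, we always have $V_n(\Lambda)\leq8p^2\|\Lambda\|_F^2$ and $\liminf V_n(I_p)\geq2$. Hence every subsequence of $(V_n)$ has a further subsequence with a non-zero limit. All our statements and proofs are valid along subsequences, so the convergence of $(V_n)$ assumed in Theorem \ref{Thm} only serves to name the rate function.

\section{Main results}

We first state the characterization for the standardized covariance. We then transfer it to scalar renormalizations such as that of \cite{P}, and give an application to the OLS estimator. Examples and the case of multiple eigenvalues follow.

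\begin{defi}
A sequence $(Z_n)$ in a Euclidean space satisfies a large deviation principle (LDP) with speed $(b_n^2)$ and lower semicontinuous rate $I$ if, for every Borel set $B$,
\[
-\inf_{B^\circ}I\leq\liminf_{n\to+\infty}\frac{\ln\dP(Z_n\in B)}{b_n^2}\leq\limsup_{n\to+\infty}\frac{\ln\dP(Z_n\in B)}{b_n^2}\leq-\inf_{\bar B}I .
\]
The Gaussian rate associated with a non-negative quadratic form $V$ is
\[
I_V(x)=\sup_\lambda\big\{\langle\lambda,x\rangle-\tfrac12V(\lambda)\big\}.
\]
\end{defi}

\subsection{Moderate deviations}

Consider
\[
U_n=\frac{\sqrt{n\,(1-\rho(A_n))}}{b_n}\ \Gamma_n^{-1/2}\big(\wh\Gamma_n-\Gamma_n\big)\Gamma_n^{-1/2}.
\]

\begin{thm}\label{Thm}
Assume \ref{H1}--\ref{H2} and let $V_n\to V$. The following assertions are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Hypotheses \ref{H3}--\ref{H6} hold.
\item The sequence $(U_n)$ satisfies an LDP on $\dS_p$ with speed $(b_n^2)$ and rate $I_V$.
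\item For some bounded sequence of non-negative definite matrices $\Lambda_n$ with $V_n(\Lambda_n)\to\nu>0$, the sequence $(\langle\Lambda_n,U_n\rangle)$ satisfies an LDP with speed $(b_n^2)$ and rate $x^2/(2\nu)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Sections \ref{SecSuf} and \ref{SecNec}.
\end{proof}

\begin{cor}\label{CorCov}
Assume \ref{H1}--\ref{H2}. Let $g_n>0$ satisfy $\|\Gamma_n\|=O(g_n)$, and suppose that
\begin{equation}\label{Vtilde}
\widetilde V(\Lambda)=\lim_{n\to+\infty}\frac{4\delta_n}{g_n^2}\sum_{h\geq1}\big(\tr(\Lambda A_n^h\Gamma_n)\big)^2
\end{equation}
exists for all $\Lambda\in\dS_p$ and is not identically zero. Then
\[
\bigg(\frac{\sqrt{n\delta_n}}{b_n\,g_n}\,\big(\wh\Gamma_n-\Gamma_n\big)\bigg)_{n\geq1}
\]
satisfies an LDP with speed $(b_n^2)$ and rate $I_{\widetilde V}$ if and only if \ref{H3}--\ref{H6} hold.
\end{cor}
\begin{proof}
See Section \ref{SecCov}.
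\end{proof}

The OLS estimator of $\theta_n=(\theta_{n,1},\dots,\theta_{n,p})^\top$ is
\[
\wh\theta_n=\Big(\sum_{k=1}^n\Phi_{n,k-1}\Phi_{n,k-1}^\top\Big)^{-1}\sum_{k=1}^n\Phi_{n,k-1}X_{n,k},
\]
with an arbitrary value when the matrix is singular.

\begin{cor}\label{CorOLS}
Under \ref{H1}--\ref{H3} and \eqref{GI}, the sequence
\[
\bigg(\frac{\sqrt n}{\sigma\,b_n}\,\Gamma_n^{1/2}\big(\wh\theta_n-\theta_n\big)\bigg)_{n\geq1}
\]
satisfies an LDP on $\dR^p$ with speed $(b_n^2)$ and rate $\|x\|^2/2$.
\end{cor}
\begin{proof}
See Section \ref{SecOLS}.
\end{proof}

\begin{rem}
In Cor.~2.2 of \cite{P}, the estimator is penalized when the limit of $\delta_n\Gamma_n$ is singular, which already happens for $p=2$ with one nearly unit root. With the matrix renormalization above, no penalty is needed.
\end{rem}

\subsection{Some explicit examples}

Let $\Theta_n(z)=1-\sum_i\theta_{n,i}z^i$ and $e(\omega)=(1,\de^{\di\omega},\dots,\de^{\di(p-1)\omega})^\top$. By Parseval's identity, and since the lag $h=0$ contributes $O(\delta_n)$, formula \eqref{Vtilde} is equivalent to
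\begin{equation}\label{Vspec}
\widetilde V(\Lambda)=\lim_{n\to+\infty}\frac{\sigma^4\delta_n}{\pi g_n^2}\int_{-\pi}^{\pi}\frac{(e(\omega)^*\Lambda\,e(\omega))^2}{|\Theta_n(\de^{\di\omega})|^4}\dd\omega .
\end{equation}

\subsubsection{Distinct limiting eigenvalues}

The hypotheses of \cite{P} imply that $A_n$ and $\delta_n(I_{p^2}-A_n\otimes A_n)^{-1}$ converge. Then $\delta_n\Gamma_n$ and $\delta_n\Pi_n$ converge, where $\Pi_n=\sum_{h\geq0}(A_n^\top)^h\Lambda A_n^h$. Take $g_n=1/\delta_n$. Since $\tr(\Lambda A_n^h\Gamma_n)=\sigma^2e_1^\top\Pi_nA_n^he_1$, the limit
\[
\widetilde V(\Lambda)=\lim_{n\to+\infty}4\sigma^2\delta_n^3\;e_1^\top\Pi_nA_n\Gamma_nA_n^\top\Pi_ne_1
\]
exists. Moreover $|\Theta_n|\leq2^p\delta_n$ on an arc of length $2\delta_n$, so $\widetilde V(I_p)>0$ by \eqref{Vspec}. Corollary \ref{CorCov} thus applies to $\sqrt n\,\delta_n^{3/2}b_n^{-1}(\wh\Gamma_n-\Gamma_n)$, which is the sequence of Thm.~2.1 of \cite{P}, and gives the exact domain of validity of its LDP.

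\subsubsection{Sub-Gaussian and Weibull tails}

Assume \ref{H3} and $F(y)\leq C\de^{-cy^\beta}$, with $0<\beta\leq2$. Put
\[
r_n=\max_{0<y\leq a_n}\frac{\phi_n(y)}{y^\beta}=\frac{b_n^2}{a_n^\beta\,\delta_n^{(\beta-1)_+}} .
\]
The maximum is reached at $y_n=a_n$ if $\beta\leq1$, and at $y_n=a_n\delta_n$ otherwise. Suppose that $r_n\to0$. For large $n$, we have $q_ny^2F(y)\leq\de^{-cy^\beta/2}$ for all $y$, whence \ref{H4}. In the range of \ref{H5}, we have $y\geq t_n^{-1/2}\to+\infty$, $n/b_n^2\leq y^4$ and $t_ny^2\leq b_n^2a_n^{-\beta}y^\beta\leq r_ny^\beta$, whence \ref{H5}. Hypothesis \ref{H6} is clear.

For $\beta=2$ we have $r_n=q_n$. Therefore, \emph{under \eqref{GI}, the MDP holds if and only if $b_n^2=o(n\delta_n)$}. When $\delta_n\asymp n^{-\alpha}$, this allows every $0<\alpha<1$, while \cite{P} needs $\alpha<1/3$.

Now let $-\ln F(y)\asymp y^\beta$ at infinity, with $\beta<2$. Then $r_n\to0$ is also necessary. Indeed, if $r_n\geq c>0$ along a subsequence, then $y_n\to+\infty$ because $r_n\leq q_ny_n^{2-\beta}$. So $q_ny_n^2\geq\phi_n(y_n)\geq cy_n^\beta\geq1$ eventually, and \ref{H4} would give $F(y_n)\leq\de^{-Kcy_n^\beta}$ with $K$ arbitrarily large, which is false. For $\delta_n\asymp n^{-\alpha}$, the MDP therefore holds if and only if
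\[
b_n=o(n^{\kappa}),\qquad \kappa=\min\Big(\frac{1-\alpha}2,\ \frac{\beta(1+\alpha)-4\alpha(\beta-1)_+}{8-2\beta}\Big).
\]
For instance, $\beta=3/2$ and $\alpha=1/4$ give $\kappa=11/40$, although \ref{H3}, \ref{H5} and \ref{H6} hold for all $b_n=o(n^{3/8})$. Here the threshold is set by the clusters.

\subsubsection{Polynomial tails}

Let $F(y)\asymp y^{-s}$ at infinity with $s>2$, and $\delta_n\asymp n^{-\alpha}$ with $0<\alpha<1$. The MDP holds if and only if
\[
s>\frac4{1+\alpha}\qquad\text{and}\qquad b_n^2=o(\ln n).
\]
Since $nF(a_n)\asymp n^{1-s(1+\alpha)/4}\,b_n^{-s/2}$, both conditions follow from \ref{H5} at $y=a_n$. Conversely, they make $q_n$ and $nF(a_n/b_n)$ polynomially small while $\de^{Kb_n^2}=n^{o(1)}$. This gives \ref{H3}--\ref{H5}, because $y^2F(y)\leq1$ and $t_ny^2\leq\phi_n(y)\leq b_n^2$ for $y\leq a_n$. For $4/(1+\alpha)<s'<\min(s,4)$, the quantity in \ref{H6} is $O(\delta_nt_n^{s'/2-2})=O(n^{1-s'(1+\alpha)/4})$, which tends to $0$. In particular, the MDP can hold with an infinite fourth moment.

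\subsection{Discussion on multiple eigenvalues and conclusion}

Suppose that $\Theta_n(z)=(1-(1-\delta_n)z)^d\,\Xi(z)$, where $1\leq d\leq p$ and $\Xi$ is a fixed polynomial with no zero in the closed unit disk. On $[-\pi,\pi]$ we have $|1-(1-\delta_n)\de^{\di\omega}|^2\asymp\delta_n^2+\omega^2$, so $\|\Gamma_n\|\asymp\delta_n^{1-2d}$. Take $g_n=\delta_n^{1-2d}$ and substitute $\omega=\delta_nx$ in \eqref{Vspec}. If $J_p$ is the matrix with all entries equal to $1$, dominated convergence gives $\widetilde V(\Lambda)=\nu_d\langle\Lambda,J_p\rangle^2$, where
\[
\nu_d=\frac{\sigma^4}{\pi\,\Xi(1)^4}\int_\dR\frac{\mathrm{d}x}{(1+x^2)^{2d}}=\frac{\sigma^4}{4^{2d-1}\,\Xi(1)^4}\binom{4d-2}{2d-1}.
\]
Hence \ref{H3}--\ref{H6} are necessary and sufficient for
\[
\frac{\sqrt n\,(1-\rho(A_n))^{2d-\frac12}}{b_n}\,\big(\wh\Gamma_n-\Gamma_n\big)
\]
to satisfy the LDP whose rate is $x^2/(2\nu_d)$ at $xJ_p$ and $+\infty$ outside $\dR J_p$. This confirms the conjecture made in Sec.~2.3 of \cite{P}: the exponent $3/2$ becomes $2d-1/2$. The admissible scales, on the other hand, do not depend on $d$.

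Three questions are not addressed here. The first is the non-Gaussian rate function to be expected at the boundary $b_n^2\asymp n\delta_n$. The second is the finer scale of the directions in which $V$ vanishes. The third is the optimal tail condition for the OLS estimator, since Corollary \ref{CorOLS} only gives a sufficient one.

\section{Technical proofs}

By scaling we take $\sigma=1$, and we usually drop the index $n$. Inequalities are meant for $n$ large enough. The positive constants $c$ and $C$ do not depend on $n$ and may vary. We constantly use
\[
t=q\delta,\qquad a^2=nq,\qquad ta^2=b^2,\qquad nt^2=b^2\delta,\qquad n\delta q^2=b^2 .
\]
A sequence of events $B_n$ is called \emph{negligible} if $b^{-2}\ln\dP(B_n)\to-\infty$. We write $Z_n=\oex(r_n)$ if $\{\|Z_n\|>\eta r_n\}$ is negligible for every $\eta>0$.

All LDPs have speed $(b^2)$. We use the following standard facts, see Thms.~2.3.6, 4.2.1 and 4.2.13 of \cite{DZ}. If $b^{-2}\ln\dE[\exp(b^2\langle\lambda,Z_n\rangle)]\to V(\lambda)/2$ for every $\lambda$, where $V$ is a quadratic form, then $(Z_n)$ satisfies the LDP with rate $I_V$. Such an LDP implies exponential tightness and convergence to $0$ in probability, and it is not affected by adding a term $\oex(1)$. If $L_n\to L$ are linear maps, then $(L_nZ_n)$ satisfies the LDP with rate $I_{V\circ L^*}$.

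\subsection{Some linear algebra tools}

Let $Y_k=\Gamma_n^{-1/2}\Phi_{n,k}$ and $v=\Gamma_n^{-1/2}e_1$. Then
\begin{equation}\label{Stand}
Y_k=TY_{k-1}+v\veps_k,\qquad \sum_{\ell\geq0}T^\ell vv^\top(T^\top)^\ell=I_p,\qquad U_n=\frac1{a^2}\sum_{k=1}^n(Y_kY_k^\top-I_p).
\end{equation}
In particular $TT^\top+vv^\top=I_p$, so that $\|T\|\leq1$. Put $u(\omega)=\sum_{\ell\geq0}\de^{\di\ell\omega}T^\ell v$. By \eqref{Stand}, the Fourier coefficient of order $h\geq0$ of $uu^*$ is $T^h$. Thus, for $\Lambda\in\dS_p$,
\begin{equation}\label{Spec}
f_\Lambda(\omega):=u(\omega)^*\Lambda u(\omega)=\sum_{h\in\dZ}\tr(\Lambda T^{|h|})\,\de^{\di h\omega},\qquad
V_n(\Lambda)=\frac\delta\pi\int_{-\pi}^\pi f_\Lambda^2-2\delta(\tr\Lambda)^2 .
\end{equation}
From now on, $m=\lceil8p^2/\delta\rceil$.

\begin{lem}\label{LemPow}
We have $\sum_{h\geq0}\|T^h\|_F^2\leq2p^2/\delta$ and $\|T^h\|\leq2^{-\lfloor h/m\rfloor}$. Moreover, $V_n(\Lambda)\leq8p^2\|\Lambda\|_F^2$ and $\liminf V_n(I_p)\geq2$.
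\end{lem}
\begin{proof}
If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $A_n$, counted with multiplicity, \eqref{Spec} gives
\begin{equation}\label{Poisson}
\|u(\omega)u(\omega)^*\|_F=f_{I_p}(\omega)=\sum_{j=1}^p\frac{1-|\lambda_j|^2}{|1-\lambda_j\de^{\di\omega}|^2}\leq\frac{2p}\delta .
\end{equation}
The mean value of $f_{I_p}$ is $p$, so the first bound follows from Parseval's identity. As $\|T^h\|$ is non-increasing, $m\|T^m\|^2\leq2p^2/\delta$, and $\|T^m\|\leq1/2$. The bound on $V_n(\Lambda)$ comes from the Cauchy--Schwarz inequality. Finally, keeping only an eigenvalue of modulus $\rho=1-\delta$ in \eqref{Poisson}, the mean value of $f_{I_p}^2$ is at least $(1+\rho^2)/(1-\rho^2)\sim1/\delta$.
\end{proof}

For $\Lambda\in\dS_p$ and $y\in\dR^p$, define
\[
P_\Lambda=\sum_{h\geq0}(T^\top)^h\Lambda T^h,\qquad z_\Lambda=2\,T^\top P_\Lambda v,\qquad \|y\|_*^2=\sum_{h\geq0}\|T^hy\|^2 .
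\]
The norm $\|\cdot\|_*$ comes from an inner product $\langle\cdot,\cdot\rangle_*$. By \eqref{Stand} and Lemma \ref{LemPow},
\begin{equation}\label{Norm}
\begin{gathered}
\|y\|\leq\|y\|_*\leq C\delta^{-1/2}\|y\|,\qquad \|T^hy\|_*\leq\|T^h\|\,\|y\|_*,\\
\|v\|_*^2=p,\qquad |y^\top P_\Lambda y'|\leq\|\Lambda\|\,\|y\|_*\|y'\|_* .
\end{gathered}
\end{equation}

\begin{lem}\label{LemDec}
We have $\delta\|z_\Lambda\|^2=V_n(\Lambda)$. If $y_k=Ty_{k-1}+vx_k$ with $x_k\in\dR$, then
\[
\sum_{k=1}^ny_k^\top\Lambda y_k=\tr\Lambda\sum_{k=1}^nx_k^2+\sum_{k=1}^n\langle z_\Lambda,y_{k-1}\rangle x_k+(Ty_0)^\top P_\Lambda Ty_0-(Ty_n)^\top P_\Lambda Ty_n .
\]
\end{lem}
\begin{proof}
By \eqref{Stand}, $v^\top P_\Lambda T^hv=\tr(\Lambda T^h)$ for $h\geq0$ and $\|z_\Lambda\|^2=\sum_{\ell\geq0}\langle z_\Lambda,T^\ell v\rangle^2$. This proves the first claim. For the second one, write $y_k^\top\Lambda y_k=y_k^\top P_\Lambda y_k-(Ty_k)^\top P_\Lambda Ty_k$, expand the first term with the recursion, and sum over $k$.
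\end{proof}

\subsection{Proofs of the main results}

Hypotheses \ref{H3}--\ref{H5} are assumed in Sections \ref{SecNoise}--\ref{SecMart}. We do not use \ref{H6} there, because these sections also serve to prove its necessity. We begin with a simple form of the method of stochastic exponentials \cite{Pu}.

\begin{lem}\label{LemGE}
For each $n$, let $(d_k)_{1\leq k\leq n}$ be martingale differences in a fixed Euclidean space, for a filtration $(\cF_k)$, and let $\cK(\lambda)=\sum_k\ln\dE[\de^{\langle\lambda,d_k\rangle}\,|\,\cF_{k-1}]$. Let $V$ be a quadratic form. Suppose that, for every $\lambda$, $\cK(\lambda)\leq C_\lambda b^2$ a.s.\ and $\cK(\lambda)=b^2V(\lambda)/2+\oex(b^2)$. Then $b^{-2}\sum_kd_k$ satisfies the LDP with rate $I_V$.
\end{lem}
\begin{proof}
The variable $\cE(\lambda)=\exp(\langle\lambda,\sum_kd_k\rangle-\cK(\lambda))$ has mean $1$. Since $\cK\geq0$, we have $\cE(\lambda)^2\leq\cE(2\lambda)\exp(C_{2\lambda}b^2)$. Let $B=\{|\cK(\lambda)-b^2V(\lambda)/2|>\eta b^2\}$. By the Cauchy--Schwarz inequality, $\dE[\cE(\lambda);B]$ and $\dE[\cE(\lambda)\de^{\cK(\lambda)};B]$ are eventually smaller than $\de^{-Kb^2}$, for any $K$. So the limit points of $b^{-2}\ln\dE[\cE(\lambda)\de^{\cK(\lambda)}]$ lie within $\eta$ of $V(\lambda)/2$, and $\eta$ is arbitrary.
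\end{proof}

\subsubsection{The truncated noise}\label{SecNoise}

Let $\mu=\dE[\veps_1;|\veps_1|\leq a]$ and
\[
\xi_k=\veps_k\ind_{\{|\veps_k|\leq a\}}-\mu,\qquad \xi=\xi_1,\qquad \Psi_k=\sum_{\ell\geq0}T^\ell v\,\xi_{k-\ell}.
\]
As $\mu=-\dE[\veps_1;|\veps_1|>a]$, \ref{H5} gives $\mu^2\leq F(a)=o(1/n)$. Hence $|\xi|\leq|\veps_1|+1$, $\dE[\xi^2]\leq1$, $\dE[\xi^2]\to1$ and
\begin{equation}\label{TailXi}
\dP(|\xi|>2y)\leq F(y)\,\ind_{\{y<a\}}\qquad(y\geq1).
\end{equation}

\begin{lem}\label{LemNoise}
For every fixed $\lambda>0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\dE[\de^{\lambda t\xi^2};t\xi^2>4]=o(b^2/n)$;
\item $\dE[\de^{\pm\lambda t\xi^2}]=1\pm\lambda t+o(t)$, and $\sum_{k=1}^n\xi_k^2=n+\oex(n)$;
\item there is a sequence $\kappa_n\to0$ such that $\ln\dE[\de^{s\xi}]\leq\kappa_ns^2/q$ for all $|s|\leq\lambda ta$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $y_j=2^jt^{-1/2}=2^ja/b$ and split the expectation along the events $\{2y_j<|\xi|\leq4y_j\}$, $j\geq0$. By \eqref{TailXi} and \ref{H5}, it is at most $(b^2/n)\sum_j\exp(-(K-16\lambda)4^j)$, where $K$ is arbitrarily large.

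(b) We use $|\de^{\pm x}-1\mp x|\leq x^2\de^x$ with $x=\lambda t\xi^2$. The event $\{t\xi^2\leq4\}$ contributes at most $Ct\,\dE[\xi^2\min(t\xi^2,4)]$, which is $o(t)$ by dominated convergence. Its complement contributes $o(b^2/n)=o(tq)$ by (a). Markov's inequality then gives $\dP(|\sum_k\xi_k^2-n|>\eta n)\leq2\de^{-\eta nt/2}$, and $nt/b^2=1/q\to+\infty$.

(c) We first claim that, for every $K>0$,
\begin{equation}\label{MomPhi}
q\,\dE\big[\xi^2\de^{K\phi(|\xi|)}\big]\longrightarrow0 .
\end{equation}
Let now $y_0$ solve $\phi(y_0)=1$, so that $y_0\geq q^{-1/2}\geq1$, and let $y_j=2^jy_0$. Note that $2\phi(y)\leq\phi(2y)\leq4\phi(y)$. The same splitting, with \ref{H4} for an arbitrary constant $K'>16K$, bounds the quantity in \eqref{MomPhi} by $q\,\de^{4K}+16\sum_j\exp(-(K'-16K)2^j)$. This proves the claim.

Let $K\geq\lambda$, $|s|\leq\lambda ta$ and $y\geq0$. We have both $|s|y\leq Ktay$ and $|s|y\leq s^2/(Kq)+Kqy^2$, so $|s|y\leq s^2/(Kq)+K\phi(y)$. Since $1+x\de^{x'}\leq\de^{x+x'}$ for $x,x'\geq0$,
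\[
\dE[\de^{s\xi}]\leq1+s^2\,\dE[\xi^2\de^{|s\xi|}]\leq\exp\Big(\frac{s^2}q\Big(\frac1K+q\,\dE\big[\xi^2\de^{K\phi(|\xi|)}\big]\Big)\Big).
\]
We conclude by \eqref{MomPhi}, as $K$ is arbitrarily large.
\end{proof}

We record a consequence. If $(\zeta_k)$ is predictable with $|\zeta_k|\leq a$, then for every $\eta>0$ the event
\begin{equation}\label{SelfNorm}
\Big\{\Big|\sum_{k=1}^n\zeta_k\xi_k\Big|>\eta a^2+\eta\delta\sum_{k=1}^n\zeta_k^2\Big\}\quad\text{is negligible.}
\end{equation}
Indeed, by (c), $\exp(\pm\lambda t\sum_k\zeta_k\xi_k-\kappa_n\lambda^2t\delta\sum_k\zeta_k^2)$ has mean at most $1$. Once $\lambda\kappa_n\leq\eta$, the probability of the event is thus at most $2\de^{-\lambda\eta b^2}$, and $\lambda$ is arbitrary.

\subsubsection{The excursions of the truncated process}

Set $c_p=(2+\sqrt p)^2$ and $R=16c_p$.

\begin{lem}\label{LemExc}
We have
\[
\max_{0\leq k\leq n}\|\Psi_k\|_*=\oex(a)\qquad\text{and}\qquad\delta\sum_{k=0}^n\|\Psi_k\|_*^2\,\ind_{\{t\|\Psi_k\|_*^2>R^2\}}=\oex(a^2).
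\]
\end{lem}
\begin{proof}
\textit{Step 1: one block.} Let $H_0=0$, $H_k=TH_{k-1}+v\xi_k$ and $W=\sqrt t\max_{k\leq m}\|H_k\|_*$. For $x>0$, let $\tau$ be the first $k$ such that $\sqrt t\,\|H_k\|_*>x$. By \eqref{Norm},
\[
t\|H_{\tau\wedge m}\|_*^2\leq\sum_{k=1}^m\beta_k\xi_k+pt\sum_{k=1}^m\xi_k^2,\qquad \beta_k=2t\langle TH_{k-1},v\rangle_*\ind_{\{k\leq\tau\}},
\]
where $\beta_k$ is predictable and $|\beta_k|\leq2x\sqrt{pt}$. Taking expectations and using $mt\leq Cq$,
\begin{equation}\label{W1}
\dP(W>x)\leq Cq/x^2 .
\end{equation}
On $\{W>x\}$, one of the two sums on the right-hand side above exceeds $x^2/2$. Fix $\lambda>0$ and let $s=\lambda\min(1,b/x)$. Then $|s\beta_k|\leq2\lambda\sqrt{pt}\min(x,b)\leq2\lambda\sqrt p\,ta$, and Lemma \ref{LemNoise}(c) yields
\[
\dP\Big(\sum_{k=1}^m\beta_k\xi_k>\frac{x^2}2\Big)\leq\exp\Big(-\frac\lambda2\,x\min(x,b)+o(1)\min(x,b)^2\Big),
\]
where $o(1)$ does not depend on $x$. By Lemma \ref{LemNoise}(b) and $mt\to0$, we also have $\dP(pt\sum_{k\leq m}\xi_k^2>x^2/2)\leq2\de^{-\lambda x^2/2}$. Hence, for every $K$ and $n$ large enough,
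\begin{equation}\label{W2}
\dP(W>x)\leq3\,\de^{-Kx\min(x,b)}\qquad\text{for all }x>0 .
\end{equation}

\textit{Step 2: gaining a factor $q^2$.} We adapt the argument of \cite{HJ}. Suppose that $W>(2+\sqrt p)x$ and that $t\xi_k^2\leq x^2$ for all $1\leq k\leq m$. Then $\tau\leq m$ and $\sqrt t\,\|H_\tau\|_*\leq(1+\sqrt p)x$. Given $\tau\leq m$, the process $H'_j=H_{\tau+j}-T^jH_\tau$ has the law of $(H_j)$. As $T$ contracts $\|\cdot\|_*$, we must have $\sqrt t\max_{j\leq m}\|H'_j\|_*>x$. Therefore
\[
\dP\big(W>(2+\sqrt p)x\big)\leq\dP(W>x)^2+m\,\dP(t\xi^2>x^2).
\]
Applying this twice, $\dP(W>c_px)\leq2\,\dP(W>x)^4+3m\,\dP(t\xi^2>x^2)$. We bound two factors of the fourth power by \eqref{W1} and the other two by \eqref{W2}. For the last term we use Lemma \ref{LemNoise}(a) and $mb^2/n\leq Cq^2$. Thus, for every $K$ and $n$ large enough,
\begin{equation}\label{W3}
\dP(W>c_px)\leq Cq^2\,\de^{-Kx\min(x,b)}\qquad\text{for all }x\geq2,
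\end{equation}
where $C$ depends only on $p$.

Let $G(x)=\int_0^x\min((r-R/2)_+,b)\dd r$. This function is convex and non-decreasing, and $G(x)\leq x\min(x,b)$. Also $G(4W)=0$ unless $W>2c_p$. Splitting along the events $\{c_pj<W\leq c_p(j+1)\}$ and choosing $K$ large in \eqref{W3}, we get, for every fixed $\lambda>0$,
\begin{equation}\label{W4}
\dE\big[\de^{\lambda G(4W)}\big]\leq1+Cq^2\sum_{j\geq2}\de^{-(K-64c_p^2\lambda)\,j\min(j,b)}\leq1+q^2 .
\end{equation}

\textit{Step 3: all blocks.} For $i\in\dZ$, let $W_i$ be the copy of $W$ built from the $\xi_k$ with $(i-1)m<k\leq im$, and let $Z_i$ be the maximum of $\sqrt t\,\|\Psi_k\|_*$ over these $k$. The $W_i$ are i.i.d. By \eqref{Norm} and $\|T^m\|\leq1/2$,
\[
Z_i\leq W_i+\sum_{r\geq1}2^{1-r}W_{i-r}\leq\sum_{r\geq0}2^{-r-1}\,(4W_{i-r}).
\]
The blocks $0\leq i\leq\lceil n/m\rceil$ cover $\{0,\dots,n\}$, and there are at most $n\delta$ of them. Summing over these $i$, Jensen's inequality and \eqref{W4} give
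\[
\dE\Big[\exp\Big(\lambda\sum_iG(Z_i)\Big)\Big]\leq\sum_{r\geq0}2^{-r-1}\,\dE\Big[\exp\Big(\lambda\sum_iG(4W_{i-r})\Big)\Big]\leq\de^{n\delta q^2}=\de^{b^2}.
\]
As $\lambda$ is arbitrary, $\sum_iG(Z_i)=\oex(b^2)$. Now $G(x)\geq\frac12\min(x/2,b)^2$ for $x>R$. So all the $Z_i$ are at most $2b$ outside a negligible event, and $\sum_iZ_i^2\ind_{\{Z_i>R\}}=\oex(b^2)$. Both claims follow, since $b^2/t=a^2$, $R=o(b)$ and $m\delta\leq C$.
\end{proof}

\subsubsection{Reduction to a martingale}

For $1\leq k\leq n$, let $\chi_k$ be the indicator of the event
\[
\Big\{t\|\Psi_{k-1}\|_*^2\leq R^2,\ \ \sum_{j=0}^{k-1}\|\Psi_j\|^2\leq2pn\Big\}.
\]
Define a random matrix $M\in\dS_p$, a random variable $D$ and a number $\gamma\geq0$ by
\[
\langle\Lambda,M\rangle=\sum_{k=1}^n\chi_k\langle z_\Lambda,\Psi_{k-1}\rangle\,\xi_k,\qquad D=\sum_{k=1}^n\big(\xi_k^2-\dE[\xi^2]\big),\qquad\gamma=\frac{1-\dE[\xi^2]}q .
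\]

\begin{lem}\label{LemRed}
We have
\begin{equation}\label{Red}
U_n=a^{-2}(M+D\,I_p)-\gamma\,I_p+\oex(1)
\end{equation}
and, for every $\Lambda\in\dS_p$,
\begin{equation}\label{Bracket}
\frac\delta n\sum_{k=1}^n\chi_k\langle z_\Lambda,\Psi_{k-1}\rangle^2=V_n(\Lambda)+\oex(1).
\end{equation}
\end{lem}
\begin{proof}
Put $\zeta_k=\langle z_\Lambda,\Psi_{k-1}\rangle$. By \eqref{Norm}, $|\zeta_k|\leq C\|\Psi_{k-1}\|_*$ and $\delta\zeta_k^2\leq C\|\Psi_{k-1}\|^2$. Lemmas \ref{LemDec} and \ref{LemExc} give
\begin{equation}\label{DecPsi}
\sum_{k=1}^n\Psi_k^\top\Lambda\Psi_k=\tr\Lambda\sum_{k=1}^n\xi_k^2+\sum_{k=1}^n\zeta_k\xi_k+\oex(a^2),
\end{equation}
and the same holds if the left-hand sum runs from $0$ to $n-1$. The event $\{\max_k|\zeta_k|>a\}$ is negligible, so \eqref{SelfNorm} is valid for $(\zeta_k)$ and for $((1-\chi_k)\zeta_k)$. Using Lemma \ref{LemNoise}(b) and $a^2=o(n)$, we find that for every $\eta>0$, outside a negligible event,
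\[
\Big|\sum_{k=0}^{n-1}\Psi_k^\top\Lambda\Psi_k-n\tr\Lambda\Big|\leq\eta n+\eta\sum_{k=0}^{n-1}\|\Psi_k\|^2 .
\]
The choice $\Lambda=I_p$, $\eta=1/3$ shows that $\sum_{k=0}^{n-1}\|\Psi_k\|^2\leq2pn$ outside a negligible event. Inserting this bound for general $\Lambda$ and $\eta$,
\begin{equation}\label{LLN}
\frac1n\sum_{k=0}^{n-1}\Psi_k\Psi_k^\top=I_p+\oex(1).
\end{equation}
Lemma \ref{LemExc} now gives $\delta\sum_k(1-\chi_k)\zeta_k^2=\oex(a^2)$. Together with \eqref{LLN} and $\delta\|z_\Lambda\|^2=V_n(\Lambda)$, this proves \eqref{Bracket}. Together with \eqref{SelfNorm}, it shows that $\sum_k(1-\chi_k)\zeta_k\xi_k=\oex(a^2)$. By \eqref{DecPsi}, this is \eqref{Red} with $\Psi_k$ in place of $Y_k$.

It remains to compare $Y_k$ and $\Psi_k$. Let $w_n=T^n(Y_{-n}-\Psi_{-n})$. The event $\{\max_{-n<j\leq n}|\veps_j|>a\}$ is negligible by \ref{H5}. So is $\{\|w_n\|>1\}$, whose probability is at most $4p\|T^n\|^2\leq C\de^{-cn\delta}$. Outside the first event, for $1\leq k\leq n$,
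\[
Y_k-\Psi_k=\mu\sum_{\ell<n+k}T^\ell v+T^kw_n .
\]
We have $\sum_{\ell\geq0}\|T^\ell v\|\leq2\sum_{\ell<m}\|T^\ell v\|\leq2\sqrt{mp}$. Outside both events, therefore,
\[
\sum_{k=1}^n\|Y_k-\Psi_k\|^2\leq8mp\,n\mu^2+2\|w_n\|_*^2\leq C/\delta .
\]
By \eqref{LLN}, Lemma \ref{LemExc} and the Cauchy--Schwarz inequality, $\sum_{k=1}^n(Y_kY_k^\top-\Psi_k\Psi_k^\top)$ has norm at most $C\sqrt{n/\delta}=Ca^2/b$ outside a negligible event. This completes the proof.
\end{proof}

\subsubsection{Deviations of the martingale}\label{SecMart}

\begin{lem}\label{LemMart}
Let $V_n\to V$. Then $a^{-2}M$ satisfies the LDP with rate $I_V$. If in addition
\begin{equation}\label{Cw}
\delta\,\dE[\xi^4]\to w<+\infty\qquad\text{and}\qquad\dP(t\xi^2>\eta)=o(b^2/n)\quad\text{for every }\eta>0,
\end{equation}
then $a^{-2}(M+D\,I_p)$ satisfies the LDP with the Gaussian rate associated with the form $\Lambda\mapsto V(\Lambda)+w(\tr\Lambda)^2$.
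\end{lem}
\begin{proof}
Fix $\Lambda$. For the second claim let $\Delta=t\,(\xi^2-\dE[\xi^2])\tr\Lambda$. For the first one let $\Delta=0$ and $w=0$. We show that, uniformly in $|s|\leq C\sqrt t$,
\begin{equation}\label{Taylor}
\dE\big[\de^{s\xi+\Delta}\big]=1+\frac{s^2}2+\frac{w(\tr\Lambda)^2\,b^2}{2n}+o\Big(s^2+\frac{b^2}n\Big).
\end{equation}
With $G(x)=|x|^3\de^{|x|}$, the left-hand side differs from $1+\frac12\dE[(s\xi+\Delta)^2]$ by at most $\dE[G(2s\xi)]+\dE[G(2\Delta)]$. First,
\[
\dE[G(2s\xi)]\leq Cs^2\,\dE\big[\sqrt t\,|\xi|^3\de^{C\sqrt t|\xi|}\big]=o(s^2).
\]
Indeed, dominated convergence applies on $\{t\xi^2\leq4\}$, and by Lemma \ref{LemNoise}(a) the complement contributes $o(b^2/(nt))=o(q)$ to the last expectation. This settles the case $\Delta=0$.

Under \eqref{Cw}, $\dE[\Delta^2]=(w(\tr\Lambda)^2+o(1))\,b^2/n$. For $0<\eta\leq1$, the event $\{t\xi^2\leq\eta\}$ contributes at most $C(\eta+t)\dE[\Delta^2]$ to $\dE[G(2\Delta)]$. Its complement contributes $o(b^2/n)$, by \eqref{Cw} and Lemma \ref{LemNoise}(a). So $\dE[G(2\Delta)]=o(b^2/n)$. For the cross term, note that for every $K$,
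\[
\sqrt\delta\,\dE[|\xi|^3]\leq\sqrt\delta\,K^3+\big(\delta\,\dE[\xi^4]\big)^{1/2}\,\dE[\xi^2;|\xi|>K]^{1/2}.
\]
Since $|\xi|\leq|\veps_1|+1$, it follows that $\sqrt\delta\,\dE[|\xi|^3]\to0$. Hence $|\dE[\xi\Delta]|\leq Ct\,\dE[|\xi|^3]=o(b/\sqrt n)$, and \eqref{Taylor} is proved.

Now let $s_k=t\chi_k\langle z_\Lambda,\Psi_{k-1}\rangle$. By the definition of $\chi_k$, we have $|s_k|\leq C\sqrt t$ and $\sum_ks_k^2\leq Cb^2$. By \eqref{Bracket}, $\sum_ks_k^2=b^2V(\Lambda)+\oex(b^2)$. Take logarithms in \eqref{Taylor} at $s=s_k$ and sum over $k$. This shows that Lemma \ref{LemGE} applies to the increments of $tM$, respectively of $t(M+D\,I_p)$. We conclude since $t/b^2=a^{-2}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{Thm}: sufficiency}\label{SecSuf}

Assume (i). By \ref{H6} and $|\xi|\leq|\veps_1|+1$, we have $\delta\,\dE[\xi^4;t\xi^2\leq4]\to0$. By Lemma \ref{LemNoise}(a) and $\delta=nt^2/b^2$, we have $\delta\,\dE[\xi^4;t\xi^2>4]\to0$. With Markov's inequality, this gives \eqref{Cw} with $w=0$. Moreover, as $a^2\geq1/t$,
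\[
\gamma\leq\frac2q\,\dE[\veps_1^2;|\veps_1|>a]\leq2\delta\,\dE[\veps_1^2\min(\veps_1^2,1/t)]\longrightarrow0 .
\]
So (ii) follows from \eqref{Red} and Lemma \ref{LemMart}. By contraction, (ii) implies (iii) with $\Lambda_n=I_p$ and $\nu=V(I_p)\geq2$. \qed

\subsubsection{Proof of Theorem \ref{Thm}: necessity}\label{SecNec}

We now assume only \ref{H1}, \ref{H2} and (iii). Let $f=f_{\Lambda_n}\geq0$, with Fourier coefficients $\wh f(h)=\tr(\Lambda_nT^{|h|})$. By Lemma \ref{LemPow}, \eqref{Poisson} and $\nu>0$,
\begin{equation}\label{Boundf}
c\leq\tr\Lambda_n\leq C,\qquad|\wh f(h)|\leq C\,2^{-|h|/m},\qquad f\leq C/\delta .
\end{equation}
For a real sequence $x=(x_j)_{j\in\dZ}$, set
\[
Q(x)=\sum_{k=1}^n\Big\|\Lambda_n^{1/2}\sum_{j\leq k}T^{k-j}v\,x_j\Big\|^2,\qquad\text{so that}\qquad\langle\Lambda_n,U_n\rangle=\frac{Q(\veps)-n\tr\Lambda_n}{a^2}.
\]

\textit{Step 1: the scale.} Since $Q\geq0$, we have $\langle\Lambda_n,U_n\rangle\geq-C/q$. By the lower bound of the LDP, for every $r$ the event $\{\langle\Lambda_n,U_n\rangle<-r\}$ eventually has positive probability. Hence $q\to0$, which is \ref{H3}. In particular $n\delta\to+\infty$, $b^2=o(a^2)$ and $1/\delta=o(a^2)$.

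\smallskip
\textit{Step 2: inserting large values.} Let $\wh x(\omega)=\sum_jx_j\de^{\di j\omega}$ for $x\in\ell^2$. Extending the sum that defines $Q$ to all $k\in\dZ$ gives
\[
Q(x)\leq Q_\infty(x):=\frac1{2\pi}\int_{-\pi}^\pi f\,|\wh x|^2=\sum_{i,j}\wh f(i-j)\,x_ix_j\leq\frac C\delta\,\|x\|_2^2 .
\]
If $x$ is supported in $[1,n/2]$, the added terms have $k>n$ and their sum is at most $C\|\sum_jT^{n+1-j}vx_j\|_*^2$. By \eqref{Norm} and Lemma \ref{LemPow}, we then have
\begin{equation}\label{Qlow}
Q(x)\geq Q_\infty(x)-C\de^{-cn\delta}\|x\|_1^2 .
\end{equation}

Take a set of integers $J\subset[1,n/2]$, an integer $1\leq k\leq|J|$ with $k=O(b^2)$, and $y>0$ with $F(y)>0$. All of them may depend on $n$. Choose a sign such that $\varpi=\dP(\pm\veps_1>y)\geq F(y)/2$. Independently of $\veps$, draw $k$ positions in $J$ uniformly without replacement. Place there $k$ independent values having the law of $\veps_1$ given $\pm\veps_1>y$, and put $0$ elsewhere. Call $x$ the resulting sequence and $S$ its support.

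\begin{lem}\label{LemPlant}
Let $r>0$ be fixed. If $\dP(Q(x)\geq2ra^2)\to1$, then for $n$ large enough
\[
k\,\ln\Big(2+\frac{2k}{|J|\,F(y)}\Big)\geq\frac{r^2b^2}{4\nu}.
\]
\end{lem}
\begin{proof}
Write $\veps=\veps'+\veps''$, where $\veps''$ is the restriction of $\veps$ to $S$, and let $B$ be the bilinear form of $Q$. For a finitely supported $z$, the linear form $B(\cdot,z)$ has squared norm at most $CQ(z)/\delta$ on $\ell^2$, by the Cauchy--Schwarz inequality for $B$. Given $S$, the sequence $\veps'$ is independent of $x$ and $\veps''$. Thus
\[
\dE\big[B(\veps',z)^2\,\big|\,S,z\big]\leq CQ(z)/\delta=o(a^2)\,Q(z)\qquad\text{for }z=x\text{ and }z=\veps''.
\]
We have $\dE[Q(\veps'')]\leq k\tr\Lambda_n=o(a^2)$, and $Q(\veps)=n\tr\Lambda_n+o_\dP(a^2)$ by (iii). It follows that $Q(\veps')=n\tr\Lambda_n+o_\dP(a^2)$, and then that
\[
Q(\veps'+x)=n\tr\Lambda_n+o_\dP(a^2)+(1+o_\dP(1))\,Q(x).
\]
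So $Q(\veps'+x)\geq n\tr\Lambda_n+ra^2$ with probability tending to $1$.

Let $N(z)$ be the number of $j\in J$ with $\pm z_j>y$. The law of $\veps'+x$ has density
\[
\binom Nk\binom{|J|}k^{-1}\varpi^{-k}\leq\Big(\frac N{|J|\,\varpi}\Big)^k
\]
with respect to the law of $\veps$. By Markov's inequality, $N(\veps'+x)\leq k+2|J|\varpi$ with probability at least $1/2$. Therefore
\[
\dP\big(\langle\Lambda_n,U_n\rangle\geq r\big)\geq\frac13\Big(2+\frac k{|J|\,\varpi}\Big)^{-k}.
\]
By (iii), the left-hand side is eventually at most $\frac13\exp(-r^2b^2/(4\nu))$.
\end{proof}

We apply the lemma twice in the following form. Fix $0<\eta\leq1$ and $L\geq1$. Let $\psi=\psi_n\in[\eta,b^2]$ and $k=\lceil Lb^2/\psi\rceil\leq2Lb^2/\psi$. Suppose that $Q(x)\geq c_1La^2$ with probability tending to $1$, where $c_1$ does not depend on $L$. With $r=c_1L/2$, the logarithm in the lemma is at least $c_2L\psi$, where $c_2=c_1^2/(32\nu)$. If $c_2L\eta\geq\ln4$, we obtain
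\begin{equation}\label{Scheme}
F(y)\leq\frac{4k}{|J|}\,\de^{-c_2L\psi},
\end{equation}
which is also true when $F(y)=0$. In Steps 3 and 4, $y=y_n$ is an arbitrary sequence in the stated range. The resulting bounds therefore hold uniformly over that range for large $n$.

\smallskip
\textit{Step 3: isolated values.} Let $\psi=ty^2\in[\eta,b^2]$ and $J=\{1,\dots,\lfloor n/2\rfloor\}$. Note that $k=O(b^2)=o(n)$. If $j$ and $j'$ are two of the random positions, \eqref{Boundf} gives $\dE[|\wh f(j-j')|]\leq C/(n\delta)$. Conditionally on the inserted values, the expectation of
\[
\sum_{i\neq j}|\wh f(i-j)\,x_ix_j|+C\de^{-cn\delta}\|x\|_1^2
\]
is thus at most $C\|x\|_1^2/(n\delta)\leq Ck\|x\|_2^2/(n\delta)=O(q^2)\|x\|_2^2$. By \eqref{Qlow} and Markov's inequality, with probability tending to $1$,
\[
Q(x)\geq\tfrac12\tr\Lambda_n\,\|x\|_2^2\geq c_1ky^2\geq c_1La^2 .
\]
Now \eqref{Scheme} gives $nF(y)/b^2\leq(CL/\eta)\,\de^{-c_2L\psi}$. Given $K$, this is at most $\de^{-K\psi}$ for all $\psi\geq\eta$ if $L$ is large enough. For $\eta=1$ we get \ref{H5}. Taking $\psi=\eta$, we also get
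\begin{equation}\label{SmallEta}
F\big(\sqrt{\eta/t}\,\big)=o(b^2/n)\qquad\text{for every }\eta>0 .
\end{equation}

\smallskip
\textit{Step 4: clustered values.} If $\phi(y)<1$, the inequality of \ref{H4} follows from $qy^2F(y)\leq q\to0$. So let $y\leq a$ with $\psi=\phi(y)\geq1$, and note that $\psi\leq b^2$.

By \eqref{Spec} and \eqref{Boundf}, we have $\max f\geq\int f^2/\int f\geq c/\delta$ and $|f'|\leq C/\delta^2$. Hence there are a frequency $\omega_0$, depending on $n$, and a constant $0<c_0\leq1/2$ such that $f(\omega)\geq c_0/\delta$ whenever $|\omega-\omega_0|\leq c_0\delta$.

Let $\ell=\max(\lceil1/\delta\rceil,7k)$, which is $o(n)$. Cut the unit circle into seven equal arcs. One of them contains $\de^{\di j\omega_0}$ for all $j$ in some set $J\subset\{1,\dots,\ell\}$ with $|J|\geq\ell/7\geq k$. For $|\omega-\omega_0|\leq c_0/\ell$, the points $\de^{\di j\omega}$, $j\in J$, lie in an arc of length at most $2$. The inserted values all have the same sign, so $|\wh x(\omega)|\geq\cos(1)\|x\|_1$ for these $\omega$. Thus $Q_\infty(x)\geq c\|x\|_1^2/(\delta\ell)$. Since $\de^{-cn\delta}=o(1/(n\delta))$, \eqref{Qlow} gives
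\[
Q(x)\geq\frac{c\,k^2y^2}{\delta\ell}\geq c_1\min\Big(k^2y^2,\frac{ky^2}\delta\Big)\geq c_1La^2 .
\]
The last inequality holds because $k\geq Lb^2/(tay)=La/y$ and $k\geq Lb^2/(qy^2)=L\delta a^2/y^2$. So \eqref{Scheme} applies, with $\eta=1$.

Next, $qy^2k/|J|\leq7qy^2\min(1,k\delta)$. This is at most $7\psi$ if $\psi=qy^2$. It is at most $7ty^2k\leq14L\psi$ if $\psi=tay$. Consequently $qy^2F(y)\leq56L\psi\,\de^{-c_2L\psi}$. Given $K$, this is at most $\de^{-K\psi}$ for all $\psi\geq1$ if $L$ is large enough, which proves \ref{H4}.

\smallskip
\textit{Step 5: the truncated fourth moment.} As \ref{H3}--\ref{H5} are established, Lemmas \ref{LemNoise}--\ref{LemMart} are available. By compactness, it is enough to prove \ref{H6} along subsequences on which $\Lambda_n\to\Lambda$ and $\delta\,\dE[\xi^4]\to w\in[0,+\infty]$. Then $V(\Lambda)=\nu$ and $\tr\Lambda>0$. By \eqref{Red}, (iii) and the first part of Lemma \ref{LemMart}, the sequence $a^{-2}D-\gamma$ is exponentially tight.

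Suppose that $w=+\infty$. Divide $\{1,\dots,n\}$ into $\lfloor b^2\rfloor$ groups whose sizes differ by at most one, and hence are equivalent to $n/b^2$. The sum of $t(\xi_j^2-\dE[\xi^2])$ over a group has a variance equivalent to $\delta\,\dE[\xi^4]\to+\infty$. By Lemma \ref{LemNoise}(a), the values larger than $4$ in modulus contribute $o(1)$ to this variance, so Lindeberg's central limit theorem applies. For any fixed $r>0$, each of these independent sums is therefore below $-2r$ with probability at least $1/3$, for large $n$. As $\gamma\geq0$, we get
\[
\dP\big(a^{-2}D-\gamma\leq-r\big)\geq3^{-b^2}.
\]
Since $r$ is arbitrary, this contradicts exponential tightness.

So $w<+\infty$, and \eqref{Cw} holds by \eqref{SmallEta} and \eqref{TailXi}. By \eqref{Red} and Lemma \ref{LemMart}, $\langle\Lambda_n,U_n\rangle+\gamma\tr\Lambda_n$ satisfies the LDP with rate $x^2/(2\nu+2w(\tr\Lambda)^2)$. This sequence and $\langle\Lambda_n,U_n\rangle$ both tend to $0$ in probability, so $\gamma\to0$. They then have the same rate function, which forces $w=0$. Finally,
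\[
\delta\,\dE[\veps_1^2\min(\veps_1^2,1/t)]\leq\delta\,\dE[(\xi+\mu)^4]+\frac1q\,\dE[\veps_1^2;|\veps_1|>a]\leq8\delta\big(\dE[\xi^4]+1\big)+\gamma\longrightarrow0 .
\]
This is \ref{H6}, and the theorem is proved. \qed

\subsubsection{Proof of Corollary \ref{CorCov}}\label{SecCov}

The matrices $L_n=(\Gamma_n/g_n)^{1/2}$ are bounded. The sequence under study is $L_nU_nL_n$, and $\widetilde V(\Lambda)=\lim V_n(L_n\Lambda L_n)$. An LDP with a given rate holds as soon as every subsequence has a further subsequence along which it holds, and the same is true of \ref{H3}--\ref{H6}. We may thus assume that $L_n$ and $V_n$ converge. Sufficiency then follows from Theorem \ref{Thm} by contraction.

Conversely, the zeros of $\widetilde V$ form a proper subspace of $\dS_p$, and the non-negative definite matrices span $\dS_p$. So $\widetilde V(\Lambda)>0$ for some non-negative definite $\Lambda$. By contraction, the LDP implies assertion (iii) of Theorem \ref{Thm} with $\Lambda_n=L_n\Lambda L_n$. \qed

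\subsubsection{Proof of Corollary \ref{CorOLS}}\label{SecOLS}

Let $\Sigma_n=\frac1n\sum_{k=0}^{n-1}Y_kY_k^\top$. When this matrix is invertible,
\[
\frac{\sqrt n}b\,\Gamma_n^{1/2}\big(\wh\theta_n-\theta_n\big)=\Sigma_n^{-1}Z_n,\qquad Z_n=\frac1{b\sqrt n}\sum_{k=1}^nY_{k-1}\veps_k .
\]
We saw that \ref{H3} and \eqref{GI} imply \ref{H4}--\ref{H6}. By stationarity, $\Sigma_n$ has the law of $I_p+qU_n$. Theorem \ref{Thm}, applied along subsequences, gives $\Sigma_n=I_p+\oex(1)$. It is therefore enough to prove the LDP for $(Z_n)$.

By \eqref{GI}, the function $L(s)=\ln\dE[\de^{s\veps_1}]$ satisfies $L(s)\leq Cs^2$ on $\dR$, and $L(s)\sim s^2/2$ at $0$. Let $Y'_k=\sum_{\ell<m}T^\ell v\,\veps_{k-\ell}$. By \eqref{Stand}, $\ln\dE[\de^{\langle\lambda,Y_0'\rangle}]\leq C\|\lambda\|^2$, so that $\sup_n\dE[\exp(8c\|Y'_0\|^2)]<+\infty$ for some $c>0$. Put $K_n=(\sqrt n/b)^{1/2}\to+\infty$ and $G(x)=c\,(x-K_n)_+^2$. Then $\dE[\de^{G(2\|Y_0'\|)}]\to1$.

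We have $\|Y_k\|\leq\sum_{r\geq0}2^{-r-1}(2\|Y'_{k-rm}\|)$, and the $Y'_k$ are i.i.d.\ along each residue class modulo $m$. Jensen's inequality, over $r$ and over the residue classes, gives
\[
\dE\Big[\exp\Big(\frac1m\sum_{k=0}^{n-1}G(\|Y_k\|)\Big)\Big]\leq\dE\big[\de^{G(2\|Y'_0\|)}\big]^{\lceil n/m\rceil}=\de^{o(n/m)}.
\]
Since $b^2=o(n/m)$, Markov's inequality yields
\begin{equation}\label{Lind}
\sum_{k=0}^{n-1}\|Y_k\|^2\,\ind_{\{\|Y_k\|>2K_n\}}=\oex(n).
\end{equation}
Let $d_k=b\,n^{-1/2}\,Y_{k-1}\veps_k$ if $\sum_{j=0}^{k-1}\|Y_j\|^2\leq2pn$, and $d_k=0$ otherwise. Outside a negligible event, $b^{-2}\sum_kd_k=Z_n$. In the notation of Lemma \ref{LemGE}, $\cK(\lambda)\leq C_\lambda b^2$. Finally, $bK_n/\sqrt n\to0$, so \eqref{Lind} and the two properties of $L$ give
\[
\cK(\lambda)=\frac{b^2}2\,\lambda^\top\Sigma_n\lambda+\oex(b^2)=\frac{b^2}2\,\|\lambda\|^2+\oex(b^2).
\]
Lemma \ref{LemGE} concludes the proof. \qed

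\end{document}
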